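# Learning Low-Rank Polynomial Transformations from Constantly Many Smoothed Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the law of $p(x)$, where $x\sim N(0,I_r)$ is unobserved and $p:\mathbb R^r\to\mathbb R^d$ is a polynomial map whose coordinates have constant degree $\omega$ and constant rank $\ell$. Chen, Li, Li and Zhang gave a polynomial-time algorithm when $\omega$ is odd and there are $d\ge r^{c\omega\ell}$ smoothed outputs. We show that the number of smoothed outputs need not grow with $r$, for any degree $\omega\ge2$.

If all outputs are smoothed, the parameters can be recovered in polynomial time for every $d\ge4$. Moreover, the distribution can be learned in Wasserstein distance in polynomial time when only a constant number of outputs are smoothed and all the others are worst-case. A lower bound shows that for fixed $d$, the exponent for parameter recovery must grow with the rank.

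## 1 Introduction

A two-layer generator with activation $t\mapsto t^\omega$ and $\ell$ neurons per output maps a Gaussian seed $x\in\mathbb R^r$ to the vector
$$z_a=\sum_{i=1}^{\ell}\langle v_{a,i},x\rangle^\omega,\qquad a=1,\dots,d.$$
The learner sees samples of $z$ but not the seeds. Chen, Li, Li and Zhang [CLLZ, Theorem 1.3] proved that this model is learnable in polynomial time for constant $\ell$ and constant odd $\omega$, provided the neurons $v_{a,i}$ are randomly perturbed and $d\ge r^{c\omega\ell}$.

Their argument uses so many perturbed outputs that these span all forms of degree $\omega$. It therefore does not apply to, say, a cubic generator with $d=100r$ outputs. This leads to the question we study:

*How many smoothed outputs does a low-rank polynomial transformation need in order to be efficiently learnable?*

### 1.1 Our Contributions

A constant number suffices. Below, $\omega\ge2$ and $\ell\ge1$ are arbitrary constants, and $r$ exceeds a constant.

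**Parameter recovery from four outputs.** In the model of [CLLZ], we remove both the relation between $d$ and $r$ and the parity restriction.

**Theorem 1.1** (Informal, see Theorem 10.1). *For every $d\ge4$, the parameters of a $\rho$-smoothed rank-$\ell$ transformation can be recovered to error $\varepsilon$ with $\mathrm{poly}(d,r,1/\rho,1/\varepsilon)$ time and samples.*

**Learning when almost all outputs are worst-case.** Our main result shows that a few smoothed outputs make the entire network learnable, even though they read only a constant-dimensional projection of the seed.

**Theorem 1.2** (Informal, see Theorem 10.2). *There is $m=O_\omega(\ell^{2\omega+2})$ with the following property. Suppose the first $m$ outputs are $\rho$-smoothed of rank $\ell$, and each remaining output is an arbitrary degree-$\omega$ form in $\ell$ linear functions of the seed. Then the distribution can be learned to Wasserstein distance $\varepsilon$ with $\mathrm{poly}(d,r,1/\rho,1/\varepsilon)$ time and samples.*

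No rank, separation or conditioning assumption is made on the remaining $d-m$ outputs. They may share directions in any pattern.

**What is not improved.** The exponents in our bounds depend on $\omega$ and $\ell$, and we do not estimate them. Appendix A shows that dependence on $\ell$ is unavoidable in Theorem 1.1. Failure probability $\delta$ costs us a factor $\mathrm{poly}(1/\delta)$. In its range of $d$, the algorithm of [CLLZ] has failure probability exponentially small in $r$ and a better dependence on $d$. Their theorem on full-rank quadratic networks is not affected by our results.

## 2 Generative Model and Inverse Problems

Throughout, $C$ and $O(\cdot)$ hide constants that depend only on $\omega$ and $\ell$ and may change between occurrences. For $y\in\mathbb R^\ell$ put $g(y)=\sum_i y_i^\omega$. The norm of a form is the Frobenius norm of its symmetric tensor.

**Definition 2.1** (Networks). A *network* is a list $p=(p_1,\dots,p_d)$ of degree-$\omega$ forms on $\mathbb R^r$. Its *transformation* is the law of $p(x)$ for $x\sim N(0,I_r)$. A form is *$\ell$-local* if it depends on at most $\ell$ linear functions of $x$. The *parameter distance* is
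$$d_G(p,p')=\min_{U\in O(r)}\max_a\|p_a\circ U-p_a'\|.$$

**Definition 2.2** (Smoothed outputs, as in [CLLZ]). An output is *$\rho$-smoothed* if $p_a(x)=g(V_ax)$ with $V_a=\bar V_a+(\rho/\sqrt r)Z_a$. Here $\bar V_a\in\mathbb R^{\ell\times r}$ is arbitrary with rows of norm at most $1$, and all entries of all the $Z_a$ are independent standard Gaussians.

Larger norm bounds are handled by rescaling.

### 2.1 Local Inverse Problems

Our algorithms examine a constant number of outputs at a time: $m\ge4$ smoothed ones, called *anchors*, and possibly two arbitrary ones.

**Definition 2.3** (Instances). An *instance* $I=(P,\Sigma,X)$ consists of two degree-$\omega$ forms $P=(P_1,P_2)$ on $\mathbb R^{2\ell}$, each of norm at most $1$, and a centered Gaussian vector $(y,w)\in(\mathbb R^\ell)^m\times\mathbb R^{2\ell}$ with
$$\mathrm{Cov}(y)=\Sigma,\qquad \mathrm{Cov}(y,w)=X,\qquad \mathrm{Cov}(w)=I_{2\ell},\qquad \operatorname{tr}\Sigma_{aa}\le\ell .$$
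Its outputs are $z_a=g(y_a)$ for $a\in[m]$, together with $P_1(w)$ and $P_2(w)$.

The instance is *$t$-spread* if, for every two anchors, the corresponding $2\ell$ rows of $X$ form a matrix with least singular value at least $t$. A *bare* instance consists of $\Sigma$ alone and counts as $t$-spread for every $t$.

For a polynomial $h(y,w)$, define its *probe polynomial*
$$\Phi_h(\xi)=\mathbb E\,h(y+\Sigma\xi,\;w+X^\top\xi),\qquad \xi\in\mathbb R^{m\ell}.$$
If $y=Vx$ and $w=U^\top x$, this is the mean of $h$ after the seed is shifted by $V^\top\xi$. The *target* $\pi(I)$ lists $\Sigma$ and the coefficients of $\Phi_h$ for every product $h$ of one or two outputs. The local problem is to recover the target from the moments of the outputs.

**Symmetries.** Let $\mathcal G$ be the group of real invertible linear maps preserving $g$. For $\omega=2$ it is $O(\ell)$. For $\omega\ge3$, its elements preserve the Hessian determinant $\prod_iy_i^{\omega-2}$ up to a scalar. By unique factorization, $\mathcal G$ consists of the signed permutations for even $\omega$ and the permutations for odd $\omega$. A block-diagonal $R\in\mathcal G^m$ acts by $(\Sigma,X)\mapsto(R\Sigma R^\top,RX)$ and preserves the law of the outputs.

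Call $\Sigma$, or an instance containing it, *normal* if:

- the diagonal of each block $\Sigma_{aa}$ is nonincreasing;
- for $\omega=2$, each $\Sigma_{aa}$ is diagonal;
- for even $\omega$, the entries $\Sigma_{(1,1),(a,i)}$ with $a\ge2$ and the entries $\Sigma_{(1,i),(2,1)}$ are nonnegative.

Every orbit has a normal representative. The entries in the last condition form a spanning tree on the neurons. For almost every $\Sigma$ they are nonzero and there are no ties, so the normalizing $R$ is unique up to a global sign. That sign occurs only for even $\omega$, when the probe polynomials in the target are even. Hence, for almost every $\Sigma$, all normal representatives have the same target.

## 3 Technical Overview

**Identifying the anchors (Section 6).** Suppose that generic anchors had a second explanation. It would vary smoothly with the first, one covariance block at a time. Derivatives of Gaussian expectations with respect to the covariance satisfy universal symmetries. These force the map between the two explanations to preserve rank-one directions, then to be affine, and finally to come from $\mathcal G^m$.

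**Using the anchors as probes (Section 7).** Even when $\Sigma$ is known, probe polynomials cannot be found by linear inversion. For $\ell\ge2$, the vector field $y_{a2}^{\omega-1}\partial_{a1}-y_{a1}^{\omega-1}\partial_{a2}$ annihilates every anchor. Integration by parts then gives a nonzero polynomial in $y$ that is uncorrelated with every function of the anchors.

We rule out this ambiguity by counting. A competing explanation of two outputs has $O(m)$ parameters, whereas there are order $m^2$ generic correlations among the anchors. So it cannot adapt to most of them.

**Stability and gluing (Sections 8 and 9).** Real algebraic geometry turns these uniqueness statements into polynomial error bounds, uniformly over the worst-case outputs. We never recover the parameters of those outputs. Instead, their probe polynomials impose linear constraints on the covariance of a new seed. We show that every positive semidefinite solution generates approximately the right distribution.

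## 4 Related Work

**Learning generators.** The closest work is [CLLZ], whose model we use. Rank-preserving linear maps are central to their sum-of-squares argument, where they act on tensors over the whole seed space. Here they arise as derivatives of maps between covariance blocks of constant size.

Li and Dou [LD] use moments of single outputs and of pairs of outputs. They assume orthonormal neurons within each output and an invertibility hypothesis on a moment matrix. Wu, Dimakis and Sanghavi [WDS] learn one-layer ReLU generators from pairs of outputs. Chen, Li and Li [CLL] prove a statistical query lower bound for worst-case ReLU generators with logarithmically many neurons per output. Assaad [A] identifies polynomials up to rotation from evaluations at correlated seeds, which are not available in our model.

**Techniques.** Belkin and Sinha [BS] combined Hilbert's basis theorem, semialgebraic stability and low-dimensional marginals to learn Gaussian mixtures. Section 8 adapts their scheme to families that are only generically identifiable.

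Step 2 in Section 6.2 is a variant of the classical description of rank-one preservers [MM]. Lemma 6.2 uses eigenvectors of the Fermat form, which also appear in [CS]. Section 9 uses the standard Gaussian interpolation method of Slepian and Kahane.

## 5 Preliminaries

**Gaussian calculus.** Write $A:B=\sum A_{ij}B_{ij}$. For a polynomial $f$, Wick's formula expresses $\mathbb E_\Sigma f$ as a polynomial in $\Sigma$. We use it to define $\mathbb E_\Sigma f$ for every symmetric $\Sigma$. We need three standard identities.

- **(G1)** (Price's identity.) For $i\ne j$, $\;\partial\,\mathbb E_\Sigma f/\partial\Sigma_{ij}=\mathbb E_\Sigma[\partial_i\partial_jf]$.
- **(G2)** If $\varphi$ is a form of degree $N$, then $\mathbb E_\Sigma[\Sigma:\nabla^2\varphi]=N\,\mathbb E_\Sigma\varphi$.
- **(G3)** $\Phi_h(\xi)=\mathbb E[h\,e^{\langle\xi,y\rangle-\xi^\top\Sigma\xi/2}]$. Thus, given $\Sigma$, the polynomials $\Phi_h$ and $\mathbb E[h\mid y]$ determine each other, and $\mathbb E[h\,f(y)]=\mathbb E[\Phi_h(\partial)f(y)]$.

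**Semialgebraic sets.** We use the following facts from [BPR]. Sets defined by first-order formulas over the reals are semialgebraic, with complexity bounded in terms of the formula. Semialgebraic relations have semialgebraic selections, which are smooth off a set of smaller dimension. A positive semialgebraic function on $(0,1)$ exceeds some fixed power of $t$ for all small $t$. A polynomial system of constant size and degree can be solved to any precision in time polynomial in the bit lengths.

**Fact 5.1** ([W]). In a ball of radius $R$ in $\mathbb R^N$, the points within distance $t\le1$ of the zero set of a nonzero polynomial of degree at most $D$ have volume $O_{N,D,R}(t)$.

**Fact 5.2** ([SST]). If a $k\times k$ matrix has independent Gaussian entries with variance $\sigma^2$ and arbitrary means, its least singular value is at most $t$ with probability at most $2.35\,t\sqrt k/\sigma$.

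**Finitely many moments suffice.** Each moment of the outputs is a polynomial in the instance. Apply Hilbert's basis theorem to the differences between the moments of two instances. This gives a constant $K$ such that agreement of all moments of order at most $K$ implies agreement of all moments. Let $\mu(I)$ list the moments of order at most $K$.

**Lemma 5.3.** *If $\Delta$ is symmetric and $\Delta:\nabla^2(g^2)=0$, then $\Delta=0$.*

*Proof.* The polynomial in question is
$$2\omega^2\sum_{i,j}\Delta_{ij}y_i^{\omega-1}y_j^{\omega-1}+2\omega(\omega-1)\,g\sum_i\Delta_{ii}y_i^{\omega-2}.$$
For $i\ne j$, the coefficient of $y_i^{\omega-1}y_j^{\omega-1}$ is $4\omega^2\Delta_{ij}$. The coefficient of $y_i^{2\omega-2}$ is $2\omega(2\omega-1)\Delta_{ii}$ if $\omega\ge3$, and $8\Delta_{ii}+4\operatorname{tr}\Delta$ if $\omega=2$. These all vanish only when $\Delta=0$. ∎

## 6 Identifying the Anchors

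**Theorem 6.1.** *Let $m\ge4$. For almost every $\Sigma\succ0$, every $\Sigma'\succeq0$ that gives the same moments of $(z_1,\dots,z_m)$ equals $R\Sigma R^\top$ for some $R\in\mathcal G^m$.*

Let $\mathcal L$ be the space of all symmetric matrices if $\omega\ge3$. If $\omega=2$, let it be the space of symmetric matrices whose blocks $\Sigma_{aa}$ are diagonal. Every orbit meets $\mathcal L$, and the codimension of $\mathcal L$ is $\dim\mathcal G^m$. So it suffices to show that the exceptional set, which is semialgebraic, has empty interior in $\mathcal L$.

### 6.1 Local Identifiability

**Lemma 6.2.** *For one or two anchors and almost every $\Sigma\in\mathcal L$, no nonzero direction in $\mathcal L$ annihilates the derivatives of all the moments.*

*Proof for $\omega\ge3$.* It suffices to use the moments of the sum of the outputs, $f(y)=\sum_{i\le n}y_i^\omega$, where $n\in\{\ell,2\ell\}$. Suppose the claim fails. Linear algebra over the field of rational functions gives a nonzero polynomial vector field $\Delta(\Sigma)$ whose flow preserves all moments of $f$.

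The flow also preserves
$$h(\Sigma)=\max\{|f(y)|:y^\top\Sigma^{-1}y\le1\}=\lim_{j\to\infty}\Big(\frac{\mathbb E_\Sigma f^{2j}}{\mathbb E_{I_n}\|y\|^{2j\omega}}\Big)^{1/2j}.$$
Let $y$ attain this maximum at $\Sigma\succ0$, and let $\Sigma_s$ be the flow through $\Sigma$. By homogeneity, $y^\top\Sigma_s^{-1}y\ge1$, with equality at $s=0$. Differentiating gives $(\Sigma^{-1}y)^\top\Delta(\Sigma)(\Sigma^{-1}y)=0$.

By the Lagrange condition, $\Sigma^{-1}y$ is a nonzero multiple of $u(y)=(y_i^{\omega-1})_i$. Since $\omega\ge3$, we can rescale $y$ over $\mathbb C$ to obtain
$$\Sigma u(y)=y\neq0,\qquad u(y)^\top\Delta(\Sigma)\,u(y)=0.\tag{1}$$

The complex pairs $(\Sigma,y)$ satisfying the first condition form an affine bundle over $\mathbb C^n\setminus\{0\}$. This is an irreducible variety of dimension $n(n+1)/2$. The subvariety where the second condition also holds projects onto a set containing every $\Sigma\succ0$. It therefore has full dimension, so the first condition in (1) implies the second.

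At $\Sigma=I_n$, the vectors $e_i$ and $e_i+e_j$ ($i\neq j$) solve $\Sigma u(y)=y$. The Jacobian of this equation in $y$ is diagonal with entries $\omega-2$ and $-1$, so these solutions persist for nearby $\Sigma$. The corresponding matrices $uu^\top$ span all symmetric matrices at $I_n$, hence also nearby. So $\Delta$ vanishes on an open set, a contradiction.

*Proof for $\omega=2$.* The cumulants of one output are nonzero multiples of the power sums of its diagonal entries $\lambda_i$. Their Jacobian is a rescaled Vandermonde matrix, which settles the case of one anchor.

For two anchors, fix distinct positive $\lambda_i$ and distinct positive $\lambda'_j$, and let $M$ be the cross-correlation matrix. Put $D=\operatorname{diag}(s\lambda_i/(1-s\lambda_i))$, and define $D'$ likewise from $s'$ and $\lambda'$. After dividing out the marginal factors, $(\mathbb E e^{(sz_1+s'z_2)/2})^{-2}$ equals
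$$\det(I-DMD'M^\top)=1-\sum_{i,j}M_{ij}^2D_{ii}D'_{jj}+O(\|M\|^4).$$
The functions $D_{ii}D'_{jj}$ of $(s,s')$ are linearly independent. So suitable combinations of Taylor coefficients are polynomials in the moments equal to $M_{ij}^2+O(\|M\|^4)$. Their Jacobian determinant in $M$ has lowest-order term $\prod_{i,j}2M_{ij}$, so it is not identically zero. ∎

### 6.2 Proof of Theorem 6.1

Suppose the exceptional set has interior in $\mathcal L$. Then on some open box there is a smooth map $\psi$ into $\mathcal L$ such that $\Sigma'=\psi(\Sigma)\succeq0$ has the same moments as $\Sigma$ but is never in its orbit. Write $\mathbb E'$ for expectation under $\Sigma'$.

**Step 1: $\psi$ acts block by block.** Shrink the box so that Lemma 6.2 holds throughout it, for every single anchor and every pair. The moments then have injective derivative, so $\psi$ is a local diffeomorphism. Shrink again so that $\Sigma'\succ0$ and Lemma 6.2 also holds at $\Sigma'$.

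Let $S$ be a set of one or two anchors. A tangent direction has zero principal block on $S$ exactly when it annihilates the derivatives of the moments of $z_S$. The same holds for its image under $d\psi$. Hence $\Sigma'_{SS}$ is a function of $\Sigma_{SS}$ alone, with invertible derivative.

Freeze all diagonal blocks and write $C_{ab}=\Sigma_{ab}$. Then $C'_{ab}=\psi_{ab}(C_{ab})$, where each $\psi_{ab}$ is a local diffeomorphism. Let $A_{ab}$ be the adjoint of its derivative.

**Step 2: $A_{ab}$ is a Kronecker product.** Let $\mathcal S\subset\mathbb R^{\ell\times\ell}\otimes\mathbb R^{\ell\times\ell}$ be the space of tensors $N_{ij,kl}$ that are symmetric in $i$ and $k$. For a polynomial $F(z)$, (G1) gives
$$N_F:=\frac{\partial^2\,\mathbb EF}{\partial C_{12}\,\partial C_{13}}=\big(\mathbb E[\partial_{1i}\partial_{2j}\partial_{1k}\partial_{3l}F]\big)\in\mathcal S .$$
Define $N'_F$ in the same way at $\Sigma'$. By the chain rule, $N_F=(A_{12}\otimes A_{13})N'_F$.

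Take $F=z_1^2z_2z_3z_4^4$. We claim that the tensors $N'_F$ span $\mathcal S$ as $C_{14},C_{24},C_{34}$ vary. Otherwise some nonzero $\kappa\in\mathcal S$ is orthogonal to all of them. Put
$$q=\sum\kappa_{ij,kl}\,\partial_{1i}\partial_{2j}\partial_{1k}\partial_{3l}(z_1^2z_2z_3).$$
By Lemma 5.3 and the linear independence of the $\partial_jg$, this is a nonzero form of degree $e=4\omega-4$. The polynomial $\mathbb E'[q\,z_4^4]$ vanishes on an open set of $(C'_{14},C'_{24},C'_{34})$, hence identically.

Set this stacked block equal to $c\,\theta^\top$. The part of degree $e$ in $c$ is $q(c)\,\mathbb E'[\partial_\theta^ez_4^4]$. Iterating (G2) gives $\mathbb E'[(\Sigma'_{44}:\nabla^2)^{e/2}z_4^4]>0$, so the second factor is nonzero for some $\theta$. This contradiction proves the claim.

Thus $A_{12}\otimes A_{13}$ maps $\mathcal S$ into itself. For nonzero $u,v,w$ we have $uv^\top\otimes uw^\top\in\mathcal S$. So every column of $A_{12}(uv^\top)$ is parallel to every column of $A_{13}(uw^\top)$. Both matrices therefore have rank one and the same column space. That space depends on none of $v,w,C_{12},C_{13}$.

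The same holds for any ordering of the anchors. Hence there are lines $\Lambda_a(u)$ such that $A_{ab}(uv^\top)\in\Lambda_a(u)\otimes\Lambda_b(v)$ for all $a\ne b$. Fixing $b$, $v$ and $C_{ab}$ shows that $\Lambda_a(u)$ is spanned by $L_au$, for a constant invertible matrix $L_a$.

Every rank-one matrix is now an eigenvector of $(L_a\otimes L_b)^{-1}A_{ab}$. The eigenvalue is constant on each subspace $u\otimes\mathbb R^\ell$ and $\mathbb R^\ell\otimes v$, so this map is a scalar. We conclude that
$$A_{ab}=c_{ab}(C_{ab})\,L_a\otimes L_b,\qquad c_{ab}\ne0.$$

**Step 3: $\psi_{ab}$ is affine.** Take $F=z_1z_2z_3z_4$. By (G1), the mixed derivatives of $\mathbb EF$ in $(C_{12},C_{34})$ and in $(C_{13},C_{24})$ are the same tensor. The chain rule gives
$$(c_{12}c_{34}-c_{13}c_{24})\,(L_1\otimes L_2\otimes L_3\otimes L_4)\,\mathbb E'[\nabla_1\nabla_2\nabla_3\nabla_4F]=0 .$$
By Wick's formula, the last factor is a nonzero polynomial in $C'$. Hence $c_{12}c_{34}=c_{13}c_{24}$. These four functions have disjoint arguments and never vanish, so they are constant. By symmetry,
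$$\psi_{ab}(M)=c_{ab}L_a^\top ML_b+B_{ab}\qquad\text{for all }a\ne b.$$
The moment identities are now polynomial identities, so they hold for all values of the off-diagonal blocks.

**Step 4: $\psi$ is a symmetry.** Wick's formula gives
$$\mathbb E[z_az_b]=\omega!\sum_{i,j}(C_{ab})_{ij}^\omega+(\text{terms of degree at most }\omega-2\text{ in }C_{ab}).$$
Comparing terms of degree $\omega-1$ gives $B_{ab}=0$. Comparing terms of degree $\omega$ shows that $\psi_{ab}$ preserves the sum of the $\omega$-th powers of the entries.

So $\psi_{ab}$ is orthogonal, a signed permutation, or a permutation, according to $\omega$. The factors of a Kronecker product of one of these types are scalar multiples of matrices of the same type. After applying an element of $\mathcal G^m$ to $\Sigma'$, we may thus assume $C'_{ab}=\epsilon_{ab}C_{ab}$ with real $\epsilon_{ab}$ satisfying $\epsilon_{ab}^\omega=1$.

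Consider the part of $\mathbb E[z_1^2z_2z_3]$ of degrees $(\omega-1,\omega-1,1)$ in $(C_{12},C_{13},C_{23})$. In the corresponding Wick pairings, $z_2$ and $z_3$ have no internal pair and $z_1^2$ has exactly one. At $C_{12}=C_{13}=c\,e_1^\top$ and $C_{23}=e_1e_1^\top$, this part is a positive constant times $(\Sigma_{11}:\nabla^2g^2)(c)$. Lemma 5.3 gives
$$\Sigma_{11}=\epsilon_{12}\epsilon_{13}\epsilon_{23}\,\Sigma'_{11}.$$
Both matrices are positive definite, so they are equal and the sign is $+1$. The same holds for every ordered triple of anchors. Hence all diagonal blocks agree, and $\epsilon_{ab}=\epsilon_a\epsilon_b$ with $\epsilon_1=1$ and $\epsilon_a=\epsilon_{1a}$. Since $\epsilon_aI\in\mathcal G$, the matrix $\Sigma'$ lies in the orbit of $\Sigma$, a contradiction. ∎

## 7 Identifying the Probe Polynomials

**Theorem 7.1.** *There is $m=O_\omega(\ell^{2\omega+2})$ such that the following holds for every $P$ and almost every $(\Sigma,X)$. If $(P',\Sigma,X')$ is $t$-spread for some $t>0$ and has the same moments as $(P,\Sigma,X)$, then the two instances have the same target.*

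Put $J=2\omega$. Call a polynomial $D(\xi)$ *admissible* if it has degree at most $J$ and, when $\omega$ is even, is an even function. For $S\subseteq[m]$, let $D_S$ be the result of setting $\xi_a=0$ for all $a\notin S$. We study the condition
$$\mathbb E_\Sigma[D(\partial)F(z)]=0\quad\text{for every polynomial }F.\tag{2}$$
If $F$ depends only on $z_S$, then only $D_S$ and $\Sigma_{SS}$ enter (2).

### 7.1 Anchors with Free Correlations

**Lemma 7.2.** *Let $S$ and $E$ be disjoint sets of anchors with $|E|=J+1$, and let $D$ be admissible. Fix $\Sigma_{SS}$ and the blocks $\Sigma_{ee}$ for $e\in E$. Suppose (2) holds for all $F(z_{S\cup E})$, identically in the remaining blocks on $S\cup E$. Then $D_S=0$.*

*Proof.* Let $f(z_S)$ have degree at most $J$ in $z_S$, and put $q=D_S(\partial)f$. Choose $k\in\{J,J+1\}$ anchors $e\in E$, and let $F=f\prod_ez_e$. Give the first neurons of any two chosen anchors covariance $s^2$. Give each of these neurons covariance vector $sc$ with $y_S$. Set all other free entries to zero.

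In a Wick pairing, the power of $s$ counts the factors $y_{e,i}$ that are paired outside their own anchor. So the coefficient of $s^{k\omega}$ receives nothing from terms of $D$ that differentiate some $z_e$, and nothing from pairings internal to some $z_e$. It therefore equals the Wick expansion of $\mathbb E[\mathrm{He}_\omega(u)^kq]$, where $u$ has variance $1$ and covariance $c$ with $y_S$. Writing $\mathrm{He}_\omega^k=\sum_jN_j\mathrm{He}_j$ in the Hermite basis, we obtain
$$\sum_jN_j\,\mathbb E[\partial_c^jq]=0\qquad\text{for all }c.$$

The product $\mathrm{He}_a\mathrm{He}_b$ has a positive coefficient on $\mathrm{He}_{a+b-2i}$ for $0\le i\le\min(a,b)$, and no other terms. By induction on $k\ge2$, $N_j>0$ whenever $0\le j\le k\omega$ and $j\equiv k\omega\pmod2$.

Suppose $q\ne0$, and let $j=\deg q\le J\omega$. One of the two choices of $k$ has $k\omega\equiv j\pmod 2$, because $q$ is even when $\omega$ is even. The part of degree $j$ in $c$ then says that the leading form of $q$ vanishes, which is absurd. So $D_S(\partial)f=0$ for every $f$ of degree at most $J$.

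Finally, suppose $D_S\ne0$, with degree $j$ and leading form $D^*$. For a point $y^0$, take $f=\big(\sum_{a\in S}(z_a-g(y^0_a))\big)^j$. At $y^0$,
$$0=D_S(\partial)f=j!\,D^*\big((\nabla g(y_a^0))_{a\in S}\big).$$
The image of $\nabla g$ has nonempty interior, so $D^*=0$, a contradiction. ∎

### 7.2 Proof of Theorem 7.1

For almost every $(\Sigma,X)$, its distinct entries are algebraically independent over the field generated by the coefficients of $P$. Fix such a point. Let $\mathbb F$ be generated by the coefficients of $P$, the entries of $X$ and the diagonal blocks of $\Sigma$. Additivity of transcendence degree gives the following principle.

> (∗) After adjoining any $e$ real numbers to $\mathbb F$, one can discard at most $e$ entries of the off-diagonal blocks of $\Sigma$ so that the rest are algebraically independent over the enlarged field.

A polynomial equation over the enlarged field that holds at the remaining entries must hold identically in them.

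Let $h$ be a product of one or two of the forms $P_1,P_2$, and let $h'$ be its counterpart in the other instance. Write their probe polynomials as $\Psi(X^\top\xi)$ and $\Psi'(X'^\top\xi)$, where $\Psi(u)=\mathbb Eh(w+u)$ and $\Psi'$ is defined likewise. Their difference $D$ is admissible, and it satisfies (2) by (G3). Each of $\Psi,\Psi'$ has at most $N=\binom{2\ell+J}{J}$ coefficients. We show that $D=0$.

**Step 1: $D$ vanishes on a large set of anchors.** Adjoin the coefficients of $\Psi'$ and the entries of $X'$. If $m\ge N$, these are at most $3\ell^2m$ numbers. Join two anchors by an edge when (∗) discards an entry of their block. By Turán's theorem, a graph with $m$ vertices and $e$ edges has an independent set of size at least $m^2/(2e+m)$. So there is an independent set $A$ with
$$|A|\ge m/(6\ell^2+1).$$
For tests $F(z_A)$, condition (2) holds identically in the off-diagonal blocks on $A$. If $|A|\ge2J+1$, Lemma 7.2 gives $D_S=0$ for every $S\subseteq A$ with $|S|\le J$. Each monomial of $D$ involves at most $J$ anchors, so $D_A=0$.

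**Step 2: on $A$, the competitor has few parameters.** Quotient out the directions along which $\Psi'$ is constant. This writes $\Psi'(X'^\top\xi)=\Psi''(Y^\top\xi)$, where $\Psi''$ is constant along no nonzero direction. Because the competitor is spread, the rows $Y_A$ indexed by $A$ have full column rank.

Let $\xi$ be supported on $A$ with $X^\top\xi=0$. Since $D_A=0$ and $Y_A^\top$ is onto, $\Psi''$ is constant along $Y^\top\xi$. So $Y^\top\xi=0$. Therefore $Y_A=X_AM$ for a matrix $M$ with at most $4\ell^2$ entries.

**Step 3: $D$ vanishes everywhere.** Let $S\subseteq[m]$ be any set with $|S|\le J$. Start again from $\mathbb F$, and adjoin $\Psi''$, $M$, $Y_S$ and $\Sigma_{SS}$. These are at most
$$e_0=N+(4+2J+J^2)\ell^2$$
numbers, and $D_{A\cup S}$ is defined over the resulting field.

Remove from $A$ the anchors in $S$ and those touched by an entry discarded by (∗). If $|A|\ge2e_0+2J+1$, at least $J+1$ anchors remain. Lemma 7.2 applies to $S$ and these anchors, and gives $D_S=0$. As $S$ was arbitrary, $D=0$.

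All requirements are met by $m=(6\ell^2+1)(2e_0+2J+1)$. It remains to consider products $h$ that involve an anchor. By (G3), their probe polynomials are determined by $\Sigma$, $\Phi_{P_1}$ and $\Phi_{P_2}$, so they agree as well. ∎

## 8 Solving the Local Problems

This section treats two cases together: bare instances with $m=4$, and full instances with $m$ as in Theorem 7.1. For bare instances, ignore $P$ and $X$.

Call $(\Sigma,X)$ *$(t,\eta)$-bad for $P$* if there are a normal representative $I$ of $(P,\Sigma,X)$ and a normal $t$-spread instance $I'$ with
$$\|\mu(I)-\mu(I')\|\le\eta\qquad\text{and}\qquad\|\pi(I)-\pi(I')\|\ge t.$$

**Lemma 8.1.** *There is a constant $C_0$ such that, for every $P$ and every $t<1/C_0$, the $(t,t^{C_0})$-bad set has volume $O(t)$.*

*Proof.* First, the $(t,0)$-bad set is null for every $P$. Indeed, for almost every $(\Sigma,X)$, Theorem 6.1 lets us move $I'$ by an element of $\mathcal G^m$ so that its anchor covariance is $\Sigma$. Theorem 7.1 says that its target is then that of $(P,\Sigma,X)$. The normalizing element is unique up to a harmless sign, so $\pi(I')=\pi(I)$.

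Let $h(t)$ be the infimum of those $\eta\le1$ for which, for some $P$, the $(t,\eta)$-bad set contains a closed ball of radius $t$. Put $h(t)=1$ if there is no such $\eta$. This function is semialgebraic.

For fixed $t$, the set of bad tuples $(P,\Sigma,X,\eta)$ with $\eta\le1$ is a projection of a compact set. If $h(t)=0$, passing to a convergent subsequence of forms and centers would give a $(t,0)$-bad ball. This is impossible, so $h$ is positive. Hence $h(t)>t^{C_0}$ for all $t<1/C_0$, for a suitable $C_0$.

Every point of a $(t,t^{C_0})$-bad set is therefore within distance $t$ of the boundary of that set. By quantifier elimination, the boundary lies in the zero set of a nonzero polynomial whose degree is bounded independently of $P$ and $t$. Fact 5.1 completes the proof. ∎

**Lemma 8.2.** *Let $n=m\ell$. Let $V\in\mathbb R^{n\times r}$ have independent Gaussian entries with variance $\sigma^2\le1$ and arbitrary means, and let $U$ be fixed with $2\ell$ orthonormal columns. If $r>n+2\ell$, then $(VV^\top,VU)$ has density $O(\sigma^{-C})$. If $r>n$, the same holds for $VV^\top$ alone.*

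*Proof.* Rotate so that $VU$ consists of the first $2\ell$ columns of $V$. Its density is $O(\sigma^{-2\ell n})$. Let $Y$ consist of $n+1$ other columns, and condition on all remaining columns. Then $VV^\top$ is a translate of $YY^\top$.

By the Wishart Jacobian formula, for $n\times(n+1)$ matrices the map $Y\mapsto YY^\top$ pushes Lebesgue measure to a constant multiple of Lebesgue measure on the positive definite cone. Since $Y$ has density $O(\sigma^{-n(n+1)})$, so does $YY^\top$. The second statement follows in the same way. ∎

**Local algorithm.** Put $\eta=t^{C_0}$, and estimate $\mu$ to within $\eta/2$ by empirical averages. Find any normal $t$-spread instance whose moments are within $\eta/2$ of the estimate, and return its target. This is a polynomial system of constant size.

If the true instance is $t$-spread and not bad, a solution exists, and its target is within $t$ of the target of every normal representative. The monomials being averaged have bounded variance, so $O(\eta^{-2}/\delta)$ samples give a sufficiently accurate estimate with probability $1-\delta$. By Lemmas 8.1 and 8.2,
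$$\Pr[\text{smoothing produces a bad instance}]=O(\sigma^{-C}t).\tag{3}$$

## 9 From Probe Polynomials to a Generator

**Lemma 9.1.** *Let $p$ be a network with $\|p_b\|=O(1)$, and let $V\in\mathbb R^{n\times r}$ with $n,\|V\|=O(1)$. Suppose that for all $b,c\in[d]$ there is a matrix $U_{bc}=U_{cb}$ with $2\ell$ orthonormal columns such that $p_b$ and $p_c$ depend only on $U_{bc}^\top x$, and $\sigma_{2\ell}(VU_{bc})\ge\gamma$, where $\gamma\le1$.*

*Suppose we are given the polynomials $\Phi_h(\xi)=\mathbb E\,h(x+V^\top\xi)$ for all $h\in\{p_b,\,p_bp_c\}$, with error at most $t\le\gamma^{2\omega+2}$ in each coefficient. Then in time $\mathrm{poly}(d,1/t)$ we can find a network of seed length $dn$ whose transformation is within $O(d^2\gamma^{-\omega-1}\sqrt t)$ of that of $p$ in $W_1$.*

*Proof.* **The data.** Define
$$Q_b(\xi)=p_b(V^\top\xi),\qquad L_b(\xi)=(\operatorname{tr}\nabla^2p_b)(V^\top\xi),\qquad H_{bc}(\xi)=\langle\nabla p_b,\nabla p_c\rangle(V^\top\xi).$$
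By Taylor expansion, $Q_b$ and $L_b/2$ are the parts of $\Phi_{p_b}$ of degrees $\omega$ and $\omega-2$. Likewise, $H_{bc}$ is the part of $\Phi_{p_bp_c}-\Phi_{p_b}\Phi_{p_c}$ of degree $2\omega-2$. So we have estimates $\hat Q_b,\hat L_b,\hat H_{bc}$ with error $O(t)$.

**The program.** We search for the covariance $\Gamma\succeq0$ of a jointly Gaussian family of centered vectors $\zeta_{bc}=\zeta_{cb}\in\mathbb R^n$. Write $\zeta_b=\zeta_{bb}$ and $\Gamma_{b,c}=\mathbb E\,\zeta_b\zeta_c^\top$. With $B=C/\gamma$ and $\tau=CB^2t$, require for all $b,c$:

1. $\mathbb E\|\zeta_{bc}\|^2\le B^2$;
2. $\mathbb E\|\partial_v\hat Q_b\|^2\le\tau^2$, where $v=\zeta_{bc}-\zeta_b$;
3. $\|\nabla\hat Q_b^\top\,\Gamma_{b,c}\nabla\hat Q_c-\hat H_{bc}\|\le\tau$;
4. $\|\Gamma_{b,b}:\nabla^2\hat Q_b-\hat L_b\|\le\tau$.

The norms in 2–4 are norms of forms in $\xi$. Constraints 1 and 2 are linear in $\Gamma$, and constraints 3 and 4 bound affine functions of $\Gamma$. So this is a semidefinite program. Given a solution $\Gamma^1$, we output the generator $(\hat Q_b(\zeta_b))_{b\le d}$.

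**Feasibility.** For $U=U_{bc}$, let $R_{bc}=(U^\top V^\top)^+U^\top$. Then $U^\top V^\top R_{bc}=U^\top$ and $\|R_{bc}\|\le1/\gamma$. Let $\Gamma^0$ be the covariance of the vectors $\zeta_{bc}=R_{bc}x$.

The form $p_b$ is constant along $V^\top\zeta_{bc}-x$. Hence $Q_b(\zeta_b)=p_b(x)$, and $\partial_vQ_b=0$ for $v=\zeta_{bc}-\zeta_b$. Moreover, $R_{bb}^\top V$ fixes the columns of $U_{bb}$, so
$$R_{bb}^\top\nabla Q_b(\xi)=\nabla p_b(V^\top\xi),\qquad R_{bb}^\top\nabla^2Q_b(\xi)R_{bb}=\nabla^2p_b(V^\top\xi).$$
With exact data, $\Gamma^0$ thus satisfies constraints 2–4 with $\tau=0$. With estimated data and suitable constants, it satisfies all constraints with slack, so the ellipsoid method finds a solution. Also, under $\Gamma^0$ each $\hat Q_b(\zeta_b)$ is within $O(tB^\omega)$ of $p_b(x)$ in $L^2$.

**Every solution is accurate.** Put $\Delta=\Gamma^1-\Gamma^0$ and $\Gamma^s=\Gamma^0+s\Delta$, which is feasible for $s\in[0,1]$. Let $F:\mathbb R^d\to\mathbb R$ be smooth, with first and second partial derivatives bounded by $\Lambda$. Gaussian interpolation gives
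$$\begin{aligned}\frac{d}{ds}\mathbb E_{\Gamma^s}F\big((\hat Q_b(\zeta_b))_b\big)={}&\frac12\sum_{b,c}\mathbb E\big[\partial_b\partial_cF\cdot\nabla\hat Q_b(\zeta_b)^\top\Delta_{b,c}\nabla\hat Q_c(\zeta_c)\big]\\&+\frac12\sum_b\mathbb E\big[\partial_bF\cdot\Delta_{b,b}:\nabla^2\hat Q_b(\zeta_b)\big].\end{aligned}$$
By constraints 1 and 4, each term of the second sum is $O(\Lambda\tau B^{2\omega})$.

In the first sum, replace the arguments $\zeta_b$ and $\zeta_c$ of the two gradients by $\zeta_{bc}$. Integrating along $v=\zeta_{bc}-\zeta_b$ gives
$$\|\nabla\hat Q_b(\zeta_{bc})-\nabla\hat Q_b(\zeta_b)\|\le C\,\|\partial_v\hat Q_b\|\,(\|\zeta_b\|+\|\zeta_{bc}\|)^{\omega-2}.$$
By constraints 1 and 2 and Cauchy–Schwarz, the replacement costs $O(\Lambda\tau B^{2\omega})$ per term. The two gradients now have the same argument, so constraint 3 bounds each term by $O(\Lambda\tau B^{2\omega})$. Hence the expectations of $F$ at $s=0$ and $s=1$ differ by $O(d^2\Lambda tB^{2\omega+2})$.

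Convolving a $1$-Lipschitz function with $N(0,\lambda^2I_d)$, where $\lambda\le1$, changes it by at most $\lambda\sqrt d$ and gives $\Lambda\le1/\lambda$. Taking $\lambda=\gamma^{-\omega-1}\sqrt t$ proves the bound. ∎

## 10 Putting Everything Together

Let $\rho,\varepsilon,\delta\in(0,1)$. Probabilities are over both the smoothing and the samples.

Both algorithms begin by rescaling. With probability at least $1-\delta/4$, every smoothed neuron has norm at most $\beta=2+\sqrt{2\log(4d\ell/\delta)}$. Divide all samples, and the accuracy $\varepsilon$, by $\beta^\omega$. The neurons then have norm at most $1$ on this event, and their entries have standard deviation $\sigma=\rho/(\beta\sqrt r)$.

**Theorem 10.1.** *Let $\omega\ge2$, $d\ge4$ and $r>4\ell$, and suppose all outputs are $\rho$-smoothed of rank $\ell$. There is an algorithm using $(dr/\rho\varepsilon\delta)^C$ time and samples that, with probability at least $1-\delta$, outputs a rank-$\ell$ network $\hat p$ on $\mathbb R^r$ with $d_G(p,\hat p)\le\varepsilon$.*

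*Proof.* Stack the neurons into $V\in\mathbb R^{d\ell\times r}$, and apply an element of $\mathcal G^d$ so that $A=VV^\top$ is normal. Its principal block on each quadruple $\{1,2,a,b\}$ with $3\le a<b\le d$ is then a normal bare instance.

Run the local algorithm on all these quadruples with $t=(\sigma\varepsilon\delta/d)^{C}$, for a sufficiently large $C$. By (3) and a union bound, with probability at least $1-\delta$ we obtain every entry of $A$ to within $t$. Let $\hat A=\hat V\hat V^\top$, with $\hat V\in\mathbb R^{d\ell\times r}$, be a positive semidefinite matrix of rank at most $r$ nearest to the estimate in Frobenius norm. Then $\|A-\hat A\|_F\le2d\ell t$.

The matrices $V^\top\hat V$ and $A^{1/2}\hat A^{1/2}$ have the same nuclear norm, which is at least $\operatorname{tr}(A^{1/2}\hat A^{1/2})$. Therefore
$$\min_{U\in O(r)}\|VU-\hat V\|_F^2=\operatorname{tr}A+\operatorname{tr}\hat A-2\|V^\top\hat V\|_*\le\|A^{1/2}-\hat A^{1/2}\|_F^2\le\|A-\hat A\|_*=O(d^{3/2}t),$$
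where the last inequality is that of Powers and Størmer [PS]. The map $v\mapsto v^{\otimes\omega}$ is $O(1)$-Lipschitz on a ball of radius $2$. So $\hat p_a(x)=g(\hat V_ax)$ has the required accuracy. ∎

**Theorem 10.2.** *Let $\omega\ge2$, let $m=O_\omega(\ell^{2\omega+2})$ be as in Theorem 7.1, and let $d>m$ and $r>(m+2)\ell$. Suppose $p_1,\dots,p_m$ are $\rho$-smoothed of rank $\ell$. Suppose $p_{m+1},\dots,p_d$ are arbitrary $\ell$-local forms of degree $\omega$ and norm at most $1$, chosen independently of the smoothing.*

*There is an algorithm using $(dr/\rho\varepsilon\delta)^C$ time and samples that, with probability at least $1-\delta$, outputs a degree-$\omega$ network of seed length $O(d)$ whose transformation is within $\varepsilon$ of that of $p$ in $W_1$.*

*Proof.* Let $V$ stack the neurons of the $m$ anchors. For each pair $b\le c$ in $[d]$, choose $U_{bc}$ with $2\ell$ orthonormal columns, as a function of $p_b$ and $p_c$ only, so that both forms depend only on $U_{bc}^\top x$.

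For any two anchors outside $\{b,c\}$, the corresponding rows of $VU_{bc}$ form a square matrix. Conditionally on $U_{bc}$, it has independent Gaussian entries of variance $\sigma^2$. By Fact 5.2, with probability at least $1-\delta/4$ all these matrices have least singular value at least
$$\gamma=\delta\sigma/(Cd^2).$$
This gives the conditioning hypothesis of Lemma 9.1.

For $m<b\le c$, take $y=Vx$ and $w=U_{bc}^\top x$. The anchors together with $p_b$ and $p_c$ form a $\gamma$-spread instance, whose forms $P$ and basis $U_{bc}$ are independent of the smoothing. Run the local algorithm on each such instance with $t=(\gamma\varepsilon/d)^C$, for a sufficiently large $C$. By (3) and a union bound, all runs succeed except with probability $\delta/2$.

Fix one $R\in\mathcal G^m$ that makes $RVV^\top R^\top$ normal, and replace $V$ by $RV$. This changes neither the outputs nor the singular values above. Each run is accurate for this common representative. Together, the runs give $\Phi_{p_b}$ and $\Phi_{p_bp_c}$ to within $t$ for all $b,c\in[d]$, including the anchors. Lemma 9.1 completes the proof. ∎

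## Appendix A. The Exponent Must Depend on the Rank

**Theorem A.1.** *Fix integers $\omega\ge2$, $d\ge4$ and $q\ge1$. For all large $\ell$ and $r=d\ell+1$, there is a base network with the following property. For all sufficiently small $\rho$, every estimator that uses at most $\rho^{-q}$ samples of the $\rho$-smoothed network achieves $d_G\le\rho^2$ with probability less than $1/2$.*

*Proof.* Here $O(\cdot)$ may depend on everything except $\rho$. Take all $d\ell$ base neurons orthonormal. Let $\mathcal E$ be an event of probability at least $3/4$ on which the matrices $Z_a$ are bounded by a constant. On $\mathcal E$, the Gram matrix of the neurons is $I+\Delta$ with $\|\Delta\|=O(\rho)$.

**Few laws can be distinguished.** Expand the density of $N(0,I+\Delta)$ in $L^1$ to order $q$, and push the expansion forward. Up to $O(\rho^{q+1})$ in total variation, the output law is a polynomial of degree at most $q$ in $\Delta$, with signed measures as coefficients.

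This polynomial is invariant under permuting the neurons within each output. It is therefore linear in the orbit sums of monomials of degree at most $q$. Such a monomial involves at most $2q$ neurons, so the number of orbit sums is at most some $D=D(d,q)$ that does not depend on $\ell$.

Round the orbit sums to multiples of $\rho^{q+1}$. This partitions $\mathcal E$ into $O(\rho^{-(q+1)D})$ cells. Within a cell, the laws of $\rho^{-q}$ samples differ by $O(\rho)$ in total variation. So, up to an error of $O(\rho)$, the distribution of the estimator's output depends only on the cell.

**No fixed output is likely to be accurate.** Let $j\in\{2,3\}$ have the parity of $\omega$. Taking traces of the tensor of $p_1$ gives $\sum_i\|v_{1,i}\|^{\omega-j}v_{1,i}^{\otimes j}$. The singular values of its $r\times r^{j-1}$ flattening are $O(1)$-Lipschitz in $d_G$.

The nonzero ones are the singular values of $M^{1/2}W(M^{\circ(j-1)})^{1/2}$. Here $M$ is the correlation matrix of the neurons of $p_1$, $W=\operatorname{diag}(\|v_{1,i}\|^\omega)$, and $\circ$ denotes an entrywise power. On $\mathcal E$, this matrix equals $I+\rho Y+O(\rho^2)$, where $Y$ is symmetric and its entries are fixed nonzero multiples of those of $\bar V_1Z_1^\top+Z_1\bar V_1^\top$.

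Thus $Y$ is a nondegenerate Gaussian symmetric matrix, and its $\ell$ eigenvalues have a bounded joint density. For a fixed network $\hat p$, the event $\mathcal E\cap\{d_G(p,\hat p)\le\rho^2\}$ confines them to a cube of side $O(\rho)$. So this event has probability $O(\rho^\ell)$.

Summing over the cells, the success probability is at most $\tfrac14+O(\rho)+O(\rho^{\ell-(q+1)D})$. This is below $1/2$ when $\ell>(q+1)D$ and $\rho$ is small. ∎
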